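# The Price of Removing Noise from Stochastic Deep Networks: Sharp Rates on Separated Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic deep networks approximate continuous maps between probability measures with the help of a layer that injects noise. We determine, up to constants, the worst-case error without that layer, when the input is a uniform cloud of $n$ points of $[0,1]^q$, $q\ge2$, at mutual distance at least $\sigma$, and the target is a measure on $[0,1]^r$. For $\sigma\le c\,n^{-1/q}$ and integer $p\geq1$, the optimal $p$-Wasserstein error of networks with neither noise nor tensorization is of order
$$\min\Big\{1,\frac1{n\sigma^{q-1}}\Big\}^{\min(1/p,\;q/r)}.$$
Two elementary blocks attain this rate. No continuous permutation-equivariant model with one output per point does better, whatever its depth, width or Lipschitz constant. The lower bound comes from a Borsuk–Ulam theorem with optimal separation: if $\ell<q$ and $n$ is a power of two, every such model with outputs in $\mathbb R^\ell$ sends some $c\,n^{-1/(q-\ell)}$-separated cloud to a single point. We also show that self-tensorization of order $N$ gives error $O(n^{-(N-1)/p}+n^{-N/r})$ at every separation, and that this is sharp when $n\sigma^{q-1}\le1$.

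## 1 Introduction

Many learning pipelines take a point cloud and return another one, which is compared to a target distribution through an optimal transport loss. The stochastic deep networks of de Bie, Peyré and Cuturi (2019) formalize such pipelines as compositions of interaction blocks acting on random vectors. Their universality theorem for measure-valued maps uses three blocks and a layer $\Lambda$ that appends an independent uniform vector.

Some such device is necessary, since a block cannot split a Dirac mass. This objection seems to lose its force on a cloud of $n$ well-separated points. Every atom then has mass $1/n$, and a network with no Lipschitz constraint can send the points of any given cloud wherever it likes. One might therefore expect that removing $\Lambda$ costs only the error of quantizing the target with $n$ points.

We show that the cost can be much larger, and we compute it. A network must move the points continuously as the cloud varies, and it cannot use their labels. These two requirements force large groups of points to receive the same value on some inputs.

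### 1.1 Previous works

**Measure-to-measure approximation.** Transformers approximate continuous functions of a point and a measure (Furuya, de Hoop and Peyré, 2024). Under suitable assumptions they also interpolate finitely many pairs of measures (Geshkovski et al., 2024). Lavenant and Savaré (2026) represent Lipschitz maps that do not split atoms by continuous push-forwards. The closest work is that of Furuya, Nelsen and Cole (2026). They give obstructions caused by atoms, and prove universality on families satisfying a level set condition that excludes atoms. Cole et al. (2026) treat random samples from dominated atomless families. Here the inputs are all separated clouds, the targets may split atoms, and the upper and lower bounds match.

**Coincidences on configuration spaces.** Let $n$ be a prime power and $\ell<q$. Every continuous equivariant map from configurations of $n$ distinct points of $\mathbb R^q$ to $(\mathbb R^\ell)^n$ meets the diagonal. See Cohen and Lusk (1976) for primes, and Karasev et al. (2014) and Blagojević and Ziegler (2014) in general. Hard spheres of radius below $c/n$ in a box have the same homotopy type as points (Baryshnikov et al., 2014), so these results give a collapsed cloud with separation of order $1/n$. We obtain the optimal order $n^{-1/(q-\ell)}$, an improvement whenever $q-\ell\ge2$.

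**Waist inequalities.** For a map applied to each point separately, the exponent $q-\ell$ reflects the waist inequality of Gromov (2003); see Memarian (2011), Klartag (2017) and the discrete version of Karasev (2013). We borrow from Gromov the Borsuk–Ulam lemma for binary trees and the use of cuts whose normals lie in prescribed subspaces. His argument shows that the cells become thin in most directions. We need them to stay thick in every direction, and we obtain this from a bound on their total perimeter.

### 1.2 Contributions

Theorem 1 is the collapse theorem at optimal separation. Theorem 2, the main result, gives matching bounds for networks with neither noise nor tensorization. Its upper bound uses quadratic optimal transport, which avoids any logarithmic loss, even in the critical dimension $r=pq$. Theorem 3 measures what self-tensorization recovers. It shows that tensorization and higher-order interaction blocks, which de Bie et al. present as alternatives, have very different power for measure-valued outputs.

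### 1.3 Notations

We write $\mathcal M_+^1(\Omega)$ for the probability measures on $\Omega$, with the topology of convergence in law, and $W_p$ for the Wasserstein distance. The uniform measure on a finite indexed family $y$ is $\alpha_y$. We set $[n]=\{1,\dots,n\}$ and
$$\mathcal C(n,\sigma)=\{x\in([0,1]^q)^n:\ |x_i-x_j|\ge\sigma\ \text{ for } i\ne j\}.$$
A permutation $g$ acts by $(gx)_{g(i)}=x_i$, and acts entrywise on tuples $I\in[n]^N$. We write $x_I=(x_{I_1},\dots,x_{I_N})$. A map $\Phi=(\Phi_I)_{I\in[n]^N}$ is *equivariant* if $\Phi_{gI}(gx)=\Phi_I(x)$.

The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $q,r,p$. The letter $c$ denotes a sufficiently small positive constant depending only on $q$.

## 2 Noise-Free Architectures

### 2.1 Elementary Blocks and Tensorization

We recall the layers of de Bie et al. (2019). For a continuous $f$, the *elementary block* $T_f$ maps a random vector $X$ to $\mathbb E_{X'}f(X,X')$, where $X'$ is an independent copy of $X$. Higher-order blocks average over several copies. A *tensorization layer* of order $k$ replaces $X$ by a tuple of $k$ independent copies.

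**Definition 1 (Noise-free network).** A noise-free network of order $N$ is a finite composition of blocks, of any widths and interaction orders, and of tensorization layers whose orders have product $N$. Thus $N=1$ means that there is no tensorization.

**Proposition 1 (Networks and equivariant maps).** *On $\mathcal C(n,\sigma)$, a noise-free network of order $N$ with values in $\mathbb R^r$ maps $\alpha_x$ to $\alpha_{\Phi(x)}$, for a continuous equivariant $\Phi:\mathcal C(n,\sigma)\to(\mathbb R^r)^{[n]^N}$. Conversely, every such $\Phi$ is realized by a tensorization of order $N$ followed by two elementary blocks.*

*Proof.* Each layer preserves continuity and equivariance of the indexed family of points. This gives the first claim.

For the converse, let $\mathbf m(y)$ list the monomials of degree at most $n$ in $y\in\mathbb R^q$. By Newton's identities, $\int\mathbf m\,d\alpha_x$ determines every one-dimensional projection of $\alpha_x$, and hence $\alpha_x$. Since the $x_i$ are distinct, the pair $(x_I,\int \mathbf m\,d\alpha_x)$ determines $(x,I)$ up to a permutation. By compactness and Tietze's theorem, $\Phi_I(x)=g(x_I,\int\mathbf m\,d\alpha_x)$ for a continuous $g$. The first block uses $f(y,y')=(y,\mathbf m(y'_1))$ on $(\mathbb R^q)^N$, and the second applies $g$ to its first argument. ∎

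**Remark 1 (Other architectures).** Our lower bounds use only continuity and equivariance. They therefore also cover message passing with continuous messages, max-pooling layers, and transformers without masks or positional encodings.

### 2.2 Worst-Case Error

**Definition 2.** We set
$$\mathcal E_N(n,\sigma)=\sup_{\mathcal F}\ \inf_\Phi\ \sup_{x\in\mathcal C(n,\sigma)}W_p\big(\alpha_{\Phi(x)},\mathcal F(\alpha_x)\big).$$
Here $\mathcal F:\mathcal M_+^1([0,1]^q)\to\mathcal M_+^1([0,1]^r)$ ranges over continuous maps, and $\Phi$ over noise-free networks of order $N$. We also set
$$\eta=\min\Big\{1,\frac1{n\sigma^{q-1}}\Big\}.$$

The network may depend on $\mathcal F$, $n$ and $\sigma$. Up to constants, $\eta$ is the largest fraction of a separated cloud that fits on one hyperplane.

## 3 Theoretical Analysis

### 3.1 Collapse of Separated Clouds

The following proposition, proved in Appendix B, collapses several groups of points at once while solving one more scalar equation.

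**Proposition 2 (Simultaneous collapse).** *There is $c_0=c_0(q)\in(0,1]$ with the following property. Let $1\le\ell<q$ and $J\ge1$, let $m\geq 1$ be a power of two, and let $0<\sigma\le c_0m^{-1/(q-\ell)}$. Consider continuous maps*
$$\Psi:\mathcal C(m,\sigma)^J\times[0,1]\to((\mathbb R^\ell)^m)^J,\qquad \theta:\mathcal C(m,\sigma)^J\times[0,1]\to\mathbb R.$$
*Assume that $\Psi$ is equivariant and $\theta$ is invariant under permutations within each of the $J$ groups, and that $\theta(\cdot,0)<0<\theta(\cdot,1)$. Then at some $(x,u)$ we have $\theta=0$, and the $m$ outputs of $\Psi$ coincide within each group.*

When no parameter is needed, we take $\theta=u-1/2$.

We apply the proposition after rescaling, with the moving points in $\mathcal A=[0,\frac15]^q$. The other points are placed in $\mathcal B=[\frac3{10},\frac12]\times[0,\frac15]^{q-1}$. If $\sigma\le n^{-1/q}/10$, then $\mathcal B$ contains $n$ points of a grid of step $\sigma$ and lies at distance at least $\sigma$ from $\mathcal A$.

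**Theorem 1 (Collapse at optimal separation).** *Let $1\le\ell<q$ and $0<\sigma\le c\,n^{-1/(q-\ell)}$. For every continuous equivariant $\Phi:\mathcal C(n,\sigma)\to(\mathbb R^\ell)^n$, there is a cloud on which at least $2^{\lfloor\log_2n\rfloor}$ outputs coincide. If $n$ is a power of two, this cloud is sent to a Dirac mass.*

*Proof.* Let $m=2^{\lfloor\log_2n\rfloor}$. Fix $n-m$ separated points in $\mathcal B$, and let the other $m$ move in $\mathcal A$. For $c\le c_0/10$, Proposition 2 applies to their outputs, with $J=1$ and separation $5\sigma$. ∎

**Remark 2 (Optimality).** Let $\Phi_i(x)$ consist of the first $\ell$ coordinates of $x_i$. For $\sigma\le1$, at most $C\sigma^{-(q-\ell)}$ outputs coincide, so the separation is optimal up to a constant.

Total collapse also needs an arithmetic assumption. If $n$ is not a prime power, every complex with a free piecewise linear action of the symmetric group maps equivariantly to $(\mathbb R^2)^n$ minus the diagonal (Avvakumov et al., 2023). Total collapse can then be avoided for $\ell\ge2$.

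### 3.2 Transport Plans That Split Little Mass

The next proposition, proved in Appendix C, provides continuous transport plans in which the destinations of a typical point are close to each other.

**Proposition 3.** *Let $0<\sigma\le1$, and let $(z_a)$ be a finite family in $[0,1]^q$. Let $(b_a(x))_a$ be a probability vector that is continuous and permutation invariant on $\mathcal C(n,\sigma)$. There is a continuous equivariant family of couplings $\pi(x)=(\pi_{ia})$, with row sums $1/n$ and column sums $b_a(x)$, such that*
$$\sum_{i,a,a'}n\,\pi_{ia}\pi_{ia'}\,|z_a-z_{a'}|\le\frac C{n\sigma^{q-1}}.\tag{1}$$

### 3.3 Approximation Theorems

**Networks without tensorization.** We can now determine $\mathcal E_1$. The assumption on $\sigma$ below is mild, since $n\geq2$ points of the cube always have separation $O(n^{-1/q})$.

**Theorem 2.** *Let $q\ge2$, $r\ge1$, $p\ge1$ and $n\ge2$ be integers, and let $0<\sigma\le c\,n^{-1/q}$. Then*
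$$\mathcal E_1(n,\sigma)\asymp\eta^{\min(1/p,\;q/r)}.$$
*The upper bound is attained with two elementary blocks. The lower bound holds for a target $\mathcal F$ that is $1$-Lipschitz for $W_1$. If $r\le pq$, this target does not depend on $n$ or $\sigma$.*

*Proof.* We prove two lower bounds, followed by the upper bound.

*(i) Lower bound $\eta^{1/p}$.* Let $\chi:[0,1]^q\to[0,1]$ be a $4$-Lipschitz function, equal to $0$ where the first coordinate is at most $\frac12$ and to $1$ where it is at least $\frac34$. Define
$$t(\alpha)=\min\Big\{1,\,2\int\chi\,d\alpha\Big\},\qquad \mathcal F(\alpha)=(1-t(\alpha))\,\delta_0+t(\alpha)\,\delta_{e_1/8}.$$
The function $t$ is $8$-Lipschitz for $W_1$, so $\mathcal F$ is $1$-Lipschitz.

Let $m$ be the largest power of two not exceeding $\min\{n/2,(c_0/(5\sigma))^{q-1}\}$. Then $m\gtrsim n\eta$. Let $m$ points move in $\mathcal A$. Place the other $n-m$ in $\mathcal B$, and translate them by $ue_1/2$, where $u\in[0,1]$. The target is $\delta_0$ when $u=0$ and $\delta_{e_1/8}$ when $u=1$.

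Given $\Phi$, let $\Psi_1,\dots,\Psi_m$ be the first coordinates of the outputs of the moving points, and put
$$\theta=\frac1m\sum_i\Psi_i-\frac1{16}.$$
If $\theta\ge0$ somewhere at $u=0$, or $\theta\le0$ somewhere at $u=1$, Jensen's inequality gives $W_p^p\ge16^{-p}m/n$ on that cloud.

Otherwise, Proposition 2 with $\ell=J=1$ gives a cloud on which every $\Psi_i$ equals $\frac1{16}$. These $m$ outputs lie at distance at least $\frac1{16}$ from the support of the target. Again $W_p^p\ge16^{-p}m/n\gtrsim\eta$.

*(ii) Lower bound $\eta^{q/r}$.* Put $c_1=(c_0/10)^{q-1}$ and $B=\lceil2/(c_1\eta)\rceil$. Since $\sigma/\eta=\max\{\sigma,n\sigma^q\}\le c$, a small enough $c$ ensures that $10B\sigma\le c_0$. The cube $\mathcal A$ contains $B^q$ cubes of side $1/(10B)$ at mutual distance at least $1/(10B)\ge\sigma$.

Let $m\geq1$ be the largest power of two not exceeding $\min\{n,c_1(B\sigma)^{1-q}\}$, and let $J=\lfloor n/m\rfloor$. Then
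$$Jm\ge\frac n2,\qquad J\le\max\Big\{2,\frac{2B^{q-1}}{c_1\eta}\Big\}\le B^q.$$
Put $m$ moving points in each of $J$ small cubes, and fix the remaining points in $\mathcal B$.

Let $R=\lceil(4B^q)^{1/r}\rceil$. Take the constant target $\nu$, uniform on a grid of $R^r$ points of step $1/R$. Choose a continuous $\zeta:\mathbb R^r\to\mathbb R$ that takes distinct constant values on the closed balls of radius $1/(3R)$ around these points. Apply Proposition 2 to $\Psi_i=\zeta\circ\Phi_i$, with $\ell=1$ and separation $10B\sigma$.

On the resulting cloud, the outputs of each group meet at most one ball. The groups carry mass at least $\frac12$, whereas the balls that they meet have total $\nu$-mass at most $J/R^r\le\frac14$. Every coupling therefore moves mass at least $\frac14$ over a distance at least $1/(3R)$. Hence $W_p\gtrsim1/R\gtrsim\eta^{q/r}$.

*(iii) Upper bound.* If $\eta=1$, a constant output suffices, so assume $\eta<1$. For $h=2^{-k}$, let $(y_a)$ be the grid $h\{0,\dots,2^k-1\}^r$. Take a continuous partition of unity on $[0,1]^r$ subordinate to the balls $B(y_a,2\sqrt r\,h)$, and integrate it against $\mathcal F(\alpha_x)$. This gives continuous invariant weights $b_a(x)$ with
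$$W_p\big(\mathcal F(\alpha_x),\beta_x\big)\le2\sqrt r\,h,\qquad \beta_x=\sum_ab_a(x)\,\delta_{y_a}.\tag{2}$$

Lemma 3 in Appendix A supplies points $z_a\in[0,1]^q$ such that
$$|y_a-y_{a'}|^p\le C\max\{1,h^{p-r/q}\}\,|z_a-z_{a'}|.\tag{3}$$
Take $\pi$ from Proposition 3 and set $\Phi_i(x)=n\sum_a\pi_{ia}y_a$. By Proposition 1, two blocks realize $\Phi$. Jensen's inequality, (3) and (1) give
$$W_p^p(\alpha_{\Phi(x)},\beta_x)\le\sum_{i,a}\pi_{ia}|y_a-\Phi_i|^p\le\sum_{i,a,a'}n\,\pi_{ia}\pi_{ia'}|y_a-y_{a'}|^p\lesssim\max\{1,h^{p-r/q}\}\,\eta.$$
Choose $h\asymp\eta^{1/p}$ if $r\le pq$, and $h\asymp\eta^{q/r}$ otherwise. Together with (2), this gives the upper bound. ∎

**Networks with tensorization.** A cloud has only $qn$ degrees of freedom. They suffice to tie most of $n$ outputs, but not most of $n^2$. The next theorem, proved in Appendix D, makes this quantitative.

**Theorem 3.** *Under the assumptions of Theorem 2, for every $N\ge2$,*
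$$\eta^{1/p}\,n^{-(N-1)/p}+n^{-N/r}\ \lesssim\ \mathcal E_N(n,\sigma)\ \lesssim\ n^{-(N-1)/p}+n^{-N/r}.$$
*The two bounds have the same order if $n\sigma^{q-1}\le1$, or if $(N-1)r\ge Np$.*

## 4 Applications

**Generation and prediction.** If equivariance is dropped, the points can be ranked by their labels. If continuity is dropped, they can be ranked lexicographically. In both cases, the last step of Appendix D gives the quantization error $O(n^{-1/\max(p,r)})$. With both constraints, Theorems 2 and 3 give the following orders.

| Separation | No tensorization | One layer $X\mapsto X\otimes X$ |
|---|---|---|
| $\sigma=c\,n^{-1/q}$ | $\Theta(n^{-1/\max(pq,r)})$ | $O(n^{-1/p}+n^{-2/r})$ |
| $\sigma\le c\,n^{-1/(q-1)}$ | $\Theta(1)$ | $\Theta(n^{-1/p}+n^{-2/r})$ |

Even at the largest order of separation, the exponent $p$ is replaced by $pq$. The second row starts at the spacing of evenly sampled hypersurfaces, although the worst case is taken over all clouds with that spacing. In that row, blocks of arbitrary interaction order leave a constant error, whereas a single tensorization makes the error tend to zero.

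**Narrow layers.** Consider a network with neither noise nor tensorization, whose state at some layer has width $\ell<q$. Let $n$ be a power of two. By Theorem 1, that layer is a deterministic vector on some $c\,n^{-1/(q-\ell)}$-separated cloud, and so is every later layer.

## Conclusion

On separated uniform clouds, the cost of removing noise is governed by the fraction of the points that can lie on a hyperplane. Two blocks reach the optimal order of error, and additional depth, width or interaction order cannot improve it. Tensorization can. We leave open the exact order of $\mathcal E_N$ when the bounds of Theorem 3 differ, and total collapse at optimal separation when $n$ is a power of an odd prime.

## References

- Avvakumov, S., Karasev, R., Skopenkov, A. (2023). Stronger counterexamples to the topological Tverberg conjecture. *Combinatorica*. arXiv:1908.08731.
- Baryshnikov, Y., Bubenik, P., Kahle, M. (2014). Min-type Morse theory for configuration spaces of hard spheres. *IMRN*.
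- Blagojević, P., Ziegler, G. (2014). Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*
- Carlier, G., Delalande, A., Mérigot, Q. (2024). Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*
- Cohen, F., Lusk, E. (1976). Configuration-like spaces and the Borsuk–Ulam theorem. *Proc. AMS*.
- Cole, F., Nelsen, N., Furuya, T. (2026). Stability of measure-to-measure transformers on sub-Gaussian data. arXiv:2610.07717.
- de Bie, G., Peyré, G., Cuturi, M. (2019). Stochastic deep networks. *ICML*. arXiv:1811.07429.
- Furuya, T., de Hoop, M., Peyré, G. (2024). Transformers are universal in-context learners. arXiv:2408.01367.
- Furuya, T., Nelsen, N., Cole, F. (2026). Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483.
- Geshkovski, B., Rigollet, P., Ruiz-Balet, D. (2024). Measure-to-measure interpolation using transformers. arXiv:2411.04551.
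- Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *GAFA*.
- Guruswami, V., Kopparty, S. (2016). Explicit subspace designs. *Combinatorica*.
- Karasev, R. (2013). An analogue of Gromov's waist theorem for coloring the cube. *Discrete Comput. Geom.* arXiv:1109.1078.
- Karasev, R., Hubard, A., Aronov, B. (2014). Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata*.
- Klartag, B. (2017). Convex geometry and waist inequalities. *GAFA*. arXiv:1608.04121.
- Lavenant, H., Savaré, G. (2026). Continuous transformations of probability measures and their transport representations. arXiv:2604.16653.
- Li, Y., Wang, W., Deng, K., Liu, J. (2022). Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*.
- Memarian, Y. (2011). On Gromov's waist of the sphere theorem. *J. Topol. Anal.* arXiv:0911.3972.
- Milne, S. (1980). Peano curves and smoothness of functions. *Adv. Math.*

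# Supplementary

## A Useful Results

**Borsuk–Ulam on a forest.** Consider a finite forest of complete binary trees. Attach to each internal node $w$ a sphere $S^{d_w}$, where $d_w\ge1$ depends only on the tree and on the depth of $w$. Let $G$ be the product of the automorphism groups of the rooted trees.

For $g\in G$, put $\varepsilon(g,w)=1$ if $g$ sends the left child of $w$ to the left child of $gw$, and $\varepsilon(g,w)=-1$ otherwise. The formula
$$(g\xi)_{gw}=\varepsilon(g,w)\,\xi_w$$
defines actions on $\mathcal X=\prod_wS^{d_w}$ and on $\mathcal Y=\prod_w\mathbb R^{d_w}$. For one tree, the next lemma is due to Gromov (2003); see also Memarian (2011). The usual proof applies to forests.

**Lemma 1.** *Every continuous $G$-equivariant map $\mathcal X\to\mathcal Y$ has a zero.*

*Proof.* For $g\ne\mathrm{id}$, take a node $w$ of minimal depth with $\varepsilon(g,w)=-1$. Then $gw=w$ and $(g\xi)_w=-\xi_w$, so the action on $\mathcal X$ is free. Equivariant maps are thus sections of the vector bundle $(\mathcal X\times\mathcal Y)/G$ over the closed manifold $\mathcal X/G$. The rank of this bundle equals the dimension of its base.

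Deleting the last coordinate of every $\xi_w$ is an equivariant map. Its zeros are transversal, and there is one for each choice of a pole in every sphere. There are $|G|$ such choices, so the corresponding section has exactly one zero. The mod $2$ Euler number of the bundle is therefore $1$, and every continuous section vanishes somewhere. ∎

**Partitions with small perimeter.** A *binary partition of depth $k$* of $[0,1]^q$ is obtained in $k$ rounds, numbered from $0$. In each round, every cell is either cut by one hyperplane or left whole. Cells with empty interior are discarded. We write $\operatorname{Per}K$ for the surface area of a cell $K$.

**Lemma 2.** *Let $1\le\ell<q$ and $d=q-\ell$. There are $(\ell+1)$-dimensional subspaces $E_0,E_1,\dots$ of $\mathbb R^q$ and a constant $A=A(q)\geq 1$ with the following property. If all the cuts of round $j$ have their normals in $E_j$, for every $j$, then the cells at depth $k$ satisfy*
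$$\sum_K\operatorname{Per}K\le A\,2^{k/d}.$$

*Proof.* *Choice of the subspaces.* We use the Wronskian construction of subspace designs (Guruswami and Kopparty, 2016). Let $\mu(t)=(1,t,\dots,t^{q-1})$ and
$$E(t)=\operatorname{span}\{\mu(t),\mu'(t),\dots,\mu^{(\ell)}(t)\}.$$
Put $D=q^2$, $M=d(D+1)$ and $E_j=E(j\bmod M)$.

Let $H$ be a subspace with basis $h_0,\dots,h_\ell$. The orthogonal projection $P_H$ is injective on $E(t)$ unless $\det(\langle h_a,\mu^{(b)}(t)\rangle)_{a,b}=0$. This determinant is the Wronskian of linearly independent polynomials, so it is a nonzero polynomial of degree at most $D$. Hence at most $D$ of the $M$ numbers
$$\min\{|P_Hv|:\ v\in E_j,\ |v|=1\},\qquad0\le j<M,$$
vanish. The $(D+1)$-th smallest of them is a positive continuous function of $H$. By compactness of the Grassmannian, it is bounded below by some $\tau>0$.

*Most rounds create little area.* Let $K\subset[0,1]^q$ be a convex body, and let $a_1\ge\dots\ge a_q$ be the semi-axes of its John ellipsoid. This ellipsoid lies in $K$, and its dilate by $q$ about its center contains $K$. Since $a_1\le\sqrt q$,
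$$\operatorname{vol}K\le Ca_1\cdots a_q\le Ca_{\ell+1}^{\,d}.$$

Let $H$ be spanned by the first $\ell+1$ axes. Call round $j$ *good for $K$* if $|P_Hv|\ge\tau|v|$ on $E_j$. Among $M$ consecutive rounds, at most $D$ are not good.

In a good round, the width of $K$ along any unit vector $v\in E_j$ is at least $2\tau a_{\ell+1}$. A section of $K$ normal to $v$ has area at most $q\operatorname{vol}K$ divided by that width. Indeed, $K$ contains the two cones joining the section to points where $\langle v,\cdot\rangle$ is maximal and minimal. Every such section therefore has area at most
$$C(\operatorname{vol}K)^{1-1/d}.\tag{4}$$

*One period.* Follow the descendants of $K$ during $M$ rounds. Any round at most doubles their total perimeter, since perimeter is monotone under inclusion of convex sets. A round that is good for $K$ adds at most $2^{M}$ times the quantity (4), since each new wall lies in a section of $K$. After $M$ rounds, the total perimeter is thus at most
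$$2^D\operatorname{Per}K+C(\operatorname{vol}K)^{1-1/d}.$$

*Iteration.* Let $S_i$ be the total perimeter at depth $iM$. At that depth there are at most $2^{iM}$ cells, of total volume $1$. Concavity gives
$$S_{i+1}\le2^DS_i+C\,2^{iM/d}.$$
Since $2^{M/d}=2^{D+1}$, the numbers $s_i=2^{-iM/d}S_i$ satisfy $s_{i+1}\le s_i/2+C$, and are therefore bounded. Intermediate depths cost at most a further factor $2^M$. All constants depend only on $q$ and $\ell$, and we take their maximum over $\ell<q$. ∎

**Folding a grid.** We use the classical fact that, for each integer $s\ge1$, there is a $1/s$-Hölder surjection $\gamma_s:[0,1]\to[0,1]^s$ (Milne, 1980).

**Lemma 3.** *Let $p\geq1$ be an integer, let $h=2^{-k}$, and let $(y_a)=h\{0,\dots,2^k-1\}^r$. There are points $z_a\in[0,1]^q$ satisfying (3).*

*Proof.* Put $s=pq$. It suffices to find $w_a\in[0,1]^s$ with
$$|y_a-y_{a'}|\le C\max\{1,h^{1-r/s}\}\,|w_a-w_{a'}|.\tag{5}$$
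Indeed, choose a preimage $z_a$ of $w_a$ under the product of $q$ copies of $\gamma_p$. Then $|w_a-w_{a'}|^p\le C|z_a-z_{a'}|$, and (3) follows.

If $r\le s$, pad $y_a$ with zeros. Suppose now that $r>s$, and number coordinates from $0$. List the binary digits of $Y=y/h$ as $\beta_0,\dots,\beta_{rk-1}$, where $\beta_i$ is the digit of weight $2^{\lfloor i/r\rfloor}$ in coordinate $i\bmod r$. Set $\beta_i=0$ for $i\geq rk$, and define
$$\lambda_t=2^{ts/r}+\sum_{u<t}\lambda_u,\qquad V_j=\sum_{t\ge0}\lambda_t\,\beta_{ts+j}\quad(0\le j<s).$$
The sums $L_t=\sum_{u<t}\lambda_u$ satisfy $L_{t+1}=2L_t+2^{ts/r}$. Since $s<r$, we have $L_t\le C2^t$. Thus $V\in[0,Ch^{-r/s}]^s$.

For two distinct grid points, let $i=ts+j$ be the largest index at which their digits differ. Then
$$|V_j-V'_j|\ge\lambda_t-L_t=2^{ts/r}\ge2^{i/r-1},\qquad |Y-Y'|_\infty\le2^{i/r+1}.$$
So $|Y-Y'|_\infty\le4|V-V'|$. Rescaling $V$ into the unit cube gives (5). ∎

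## B Proof of Proposition 2

Take $E_j$ and $A$ from Lemma 2, and set $c_0=1/A$. We use $J$ complete binary trees with $m$ leaves each. At an internal node $w$ of depth $j$, the parameter $\xi_w=(v_w,t_w)$ ranges over the unit sphere of $E_j\times\mathbb R$, which has dimension $\ell+1$. We add one tree with a single internal node, whose parameter is $(a,b)\in S^1$, and we put $u=a^2$.

**Cells and cores.** Let $i$ be a leaf of one of the first $J$ trees. For an ancestor $w$ of $i$, set $s(w,i)=1$ if $i$ lies in the left subtree of $w$, and $s(w,i)=-1$ otherwise. For $\rho\ge0$, define
$$K_i^\rho=\big\{y\in[0,1]^q:\ s(w,i)\,(\langle v_w,y\rangle-t_w)\ge\rho\,|v_w|\ \text{ for all ancestors }w\big\}.$$
Within a tree, the sets $K_i^0$ with nonempty interior form a binary partition as in Lemma 2. We call $K_i^{\sigma/2}$ the *core* of leaf $i$, and denote its volume by $\omega_i$.

Two nonempty cores of the same tree are at distance at least $\sigma$. To see this, consider the last common ancestor $w$ of their leaves. If $v_w=0$, then $t_w=\pm1$ and one of the cores is empty. Otherwise, a slab of width $\sigma$ separates them.

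Every point of $K_i^0\setminus K_i^{\sigma/2}$ lies within $\sigma/2$ of the boundary of $K_i^0$. In a convex polytope, such points are covered by prisms of height $\sigma/2$ over the facets. By Lemma 2, in each tree and for all parameters,
$$\sum_i\omega_i\ \ge\ 1-\frac\sigma2\,A\,m^{1/(q-\ell)}\ \ge\ \frac12.\tag{6}$$

The volume and the first moments of each core are continuous in $\xi$, by dominated convergence. Indeed, equality in each defining constraint holds either on a hyperplane or nowhere.

Let $\omega$ be the minimum of the $\omega_i$ over all $J$ trees. On the open set $\{\omega>0\}$, the centroids of the cores define a continuous map $x(\xi)\in\mathcal C(m,\sigma)^J$. Since $s(gw,gi)=\varepsilon(g,w)s(w,i)$, the group $G$ permutes the cores and their centroids as it permutes the leaves.

**The equivariant map.** Set
$$Z_i=\big(\omega_i,\ \omega\,\Psi_i(x(\xi),u)\big)\in\mathbb R^{\ell+1}.$$
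To an internal node $w$ of the first $J$ trees, assign $\sum_is(w,i)Z_i$, where the sum runs over the leaves below $w$. To the additional node, assign
$$\omega\,\big(a\,\theta^+(x(\xi),u)+b\,\theta^-(x(\xi),u)\big),\qquad\theta^\pm=\max(\pm\theta,0).$$
Products with $\omega$ are defined to be zero when $\omega=0$. They are continuous, because $\Psi$ and $\theta$ are bounded. The resulting map $\mathcal X\to\mathcal Y$ is $G$-equivariant, so it has a zero by Lemma 1.

At this zero, the sums of the $Z_i$ over the two subtrees of any node are equal. Descending from the root shows that all the $Z_i$ of a tree are equal. In particular, (6) gives $\omega\ge1/(2m)>0$. Thus $x(\xi)$ is defined, and the $\Psi_i$ coincide within each group.

Finally, $a\theta^++b\theta^-=0$. If $\theta>0$, then $a=0$ and $u=0$, contrary to the assumption. If $\theta<0$, then $b=0$ and $u=1$, again a contradiction. Hence $\theta=0$. ∎

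## C Proof of Proposition 3

We control the splitting of mass by the Laplacian of a convex potential. Carlier et al. (2024) use this mechanism to bound the size of the set on which a convex function is nearly singular.

**The plans.** Let $\epsilon=\sigma^{2-q}/n$. Among couplings with the prescribed marginals, let $\pi(x)$ be the unique maximizer of
$$\sum_{i,a}\pi_{ia}\langle x_i,z_a\rangle-\epsilon\sum_{i,a}\pi_{ia}^2.$$
The polytope of couplings varies continuously with $b$: one passes from $b$ to $b'$ by moving mass at most $|b-b'|_1$ within the rows. By compactness and uniqueness, $\pi$ is continuous. Uniqueness also gives equivariance.

Fix $x$. Since $\sum\pi_{ia}^2\le1$, the plan $\pi$ is $\epsilon$-optimal for the unpenalized problem. Linear programming duality gives numbers $\psi_a$ such that, with
$$\varphi(y)=\max_a\big(\langle y,z_a\rangle-\psi_a\big),\qquad g_{ia}=\varphi(x_i)+\psi_a-\langle x_i,z_a\rangle\ge0,$$
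we have $\sum_{i,a}\pi_{ia}g_{ia}\le\epsilon$. By mollification, choose a smooth, convex, $\sqrt q$-Lipschitz function $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le\epsilon$.

**Second differences.** For every $u\in\mathbb R^q$ and every $a$,
$$\varphi(x_i+u)\ge\varphi(x_i)+\langle u,z_a\rangle-g_{ia}.$$
Add this inequality for $(u,a)$ and for $(-u,a')$, and then do the same with $a$ and $a'$ exchanged. This gives
$$|\langle u,z_a-z_{a'}\rangle|\le\tilde\varphi(x_i+u)+\tilde\varphi(x_i-u)-2\tilde\varphi(x_i)+g_{ia}+g_{ia'}+4\epsilon.$$
By convexity, $\tilde\varphi(x_i+u)-\tilde\varphi(x_i)\le\langle\nabla\tilde\varphi(x_i+u),u\rangle$. Averaging over the sphere $|u|=\sigma/2$ and applying the divergence theorem, we obtain
$$|z_a-z_{a'}|\le C\sigma^{1-q}\int_{B(x_i,\sigma/2)}\Delta\tilde\varphi\ +\ \frac C\sigma\,(g_{ia}+g_{ia'}+4\epsilon).\tag{7}$$

**Summation.** The open balls $B(x_i,\sigma/2)$ are disjoint and lie in $B(0,\sqrt q+1)$. Moreover $\Delta\tilde\varphi\ge0$, and its integral over the large ball is at most $C$, by the divergence theorem and the Lipschitz bound. Multiply (7) by $n\pi_{ia}\pi_{ia'}$ and sum over $i,a,a'$. The result is at most
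$$\frac{C\sigma^{1-q}}n+\frac{6C\epsilon}\sigma,$$
which proves (1). ∎

## D Proof of Theorem 3

Write $M=n^N$.

**Lower bounds.** The diagonal outputs $\Phi_{(i,\dots,i)}$ form an equivariant map with $n$ outputs. Apply step (i) of the proof of Theorem 2 to them. Each now has mass $1/M$, so on some cloud
$$W_p^p\ge16^{-p}m/M\gtrsim\eta\,n^{1-N}.$$

Next, take the constant target that is uniform on a grid of $R^r$ points of step $1/R$, with $R=\lceil(2M)^{1/r}\rceil$. At least half of these points are at distance at least $1/(3R)$ from all $M$ outputs. Hence $W_p\gtrsim M^{-1/r}$.

**A score with few ties.** Let $\mathcal P$ be the space of polynomials of degree at most $M$ on $\mathbb R^{qN}$, and let $U\subset\mathbb R^{qn}$ be the open set of clouds with distinct points. For $x\in U$, the $M$ points $x_I$ are distinct, so the map $P\mapsto(P(x_I))_I$ sends $\mathcal P$ onto $\mathbb R^M$.

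Fix $qn+1$ disjoint pairs of indices, if that many exist. The equations $P(x_I)=P(x_{I'})$ for these pairs define a submanifold of $\mathcal P\times U$ of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. Choose $P$ outside these finitely many projections, and put $s_I(x)=P(x_I)$.

No cloud then has more than $qn$ disjoint tied pairs. A class of $k\ge2$ tied indices contains at least $k/3$ disjoint pairs. Hence at most $3qn$ indices are tied with another one.

Call $I$ *isolated* if $|s_I-s_{I'}|\ge\kappa$ for all $I'\ne I$. For some $\kappa>0$, every $x\in\mathcal C(n,\sigma)$ has at most $3qn$ indices that are not isolated. Otherwise, letting $\kappa\to0$ and extracting a convergent subsequence of clouds would produce more than $3qn$ tied indices.

Let $\chi:\mathbb R\to[0,1]$ be continuous, with $\chi=0$ on $(-\infty,-\kappa]$, $\chi(0)=\frac12$ and $\chi=1$ on $[\kappa,\infty)$. Define
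$$\rho_I=\frac1M\sum_{I'}\chi(s_I-s_{I'})\in\Big[\frac1{2M},\,1-\frac1{2M}\Big].$$
Rank the indices by their scores, breaking ties arbitrarily. An isolated index of rank $j$ has $\rho_I=(j-\frac12)/M$.

**From ranks to outputs.** We stratify along a space-filling curve, as in Hilbert-ordered resampling (Li et al., 2022). Take $\beta_x$ from (2), with $h\le1/M$, and choose $t_a\in[0,1]$ with $\gamma_r(t_a)=y_a$. Let $Q_x$ be the quantile function of $\sum_ab_a(x)\delta_{t_a}$. It is bounded and depends continuously on $x$ in $L^1(0,1)$. Therefore
$$\Phi_I(x)=\gamma_r\Big(M\int_{\rho_I-1/(2M)}^{\rho_I+1/(2M)}Q_x(u)\,du\Big)$$
is continuous and equivariant. By Proposition 1, it is a network of order $N$.

Couple the output of rank $j$ with $\gamma_r(Q_x(u))$ for $u\in(\frac{j-1}M,\frac jM)$. Let $o_j$ be the oscillation of $Q_x$ on this interval, so that $\sum_jo_j\le1$. An isolated index moves by at most $Co_j^{1/r}$, and any other index moves by at most $\sqrt r$. Hence
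$$W_p^p(\alpha_{\Phi(x)},\beta_x)\ \lesssim\ \frac1M\sum_jo_j^{p/r}+\frac nM\ \le\ M^{-\min(1,\,p/r)}+\frac nM\ \lesssim\ M^{-p/r}+\frac nM.$$
Together with (2), this proves the upper bound. ∎

When exact ranks are available, the term $n/M$ in the first two bounds is absent. For $N=1$, this gives the rate $n^{-1/\max(p,r)}$ quoted in Section 4.
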